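\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rlin}{\rho_{\rm lin}}
\newcommand{\ropt}{\rho_{\rm opt}}
\newcommand{\Op}{O_{\prec}}

\title{Statistical Mechanics of Optimal Time Domain Ensemble Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

A time domain ensemble consists of $K$ copies of one online student,
saved at different times. Its generalization error is known when the
copies are averaged with prescribed weights. For noisy linear
perceptrons in $N$ dimensions, we determine the smallest error that
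\emph{any} function of the copies can achieve, and we give an explicit
rule that attains it. The formula is proved uniformly in $K$ and in the
saving times, and it allows correlated inputs and a varying learning
rate. Fixed weights are asymptotically optimal if and only if $K=o(N)$.
When $K$ is proportional to $N$, each saved copy upgrades exactly one
example from its online value to its batch value. For $K/N>1$, the gain
in excess error over every fixed weighting and every learning rate
schedule is unbounded as the noise decreases. We also find the exact
factor by which the time domain outperforms the space domain when both
ensembles are combined optimally.

\vspace{3mm}
\noindent
{\it Keywords}: ensemble learning, online learning, generalization
error, iterate averaging, Bayes optimality

\section{Introduction}

A student learns a rule from examples supplied by a teacher. A batch
student stores the examples and may return to them, whereas an online
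student sees each of them once \cite{Saad}. Online learning saves
memory, but it generalizes less well when the number of examples is
comparable to the dimension $N$. It is natural to ask how much of this
loss an ensemble can recover.

Hara and Okada \cite{Hara} analyzed space domain ensembles, in which
several linear perceptrons are trained side by side. For perceptrons
with binary outputs, Urbanczik \cite{Urbanczik} showed that a large
ensemble of $K\ll N$ such students cannot outperform the best single
student, and he asked for better ways of using a large state space.
Miyoshi, Uezu and Okada \cite{MUO} combined copies of a single student,
called brothers, taken at different times. They calculated the
generalization error for finitely many brothers with fixed weights. With
unit learning rate and equal teacher and student noises, they found this
time domain ensemble twice as effective as the space domain one. A
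nonlinear model was treated in \cite{MO}.

In stochastic optimization the same method is called iterate averaging
\cite{PJ}. Its risk for least squares has been bounded with increasing
precision \cite{BM,Jain,Zou,Zhao}, and it has been compared with learning
rate decay \cite{Meterez}. These results concern prescribed weights.
Shen and Li \cite{Shen} proved that, for quadratics with additive noise,
choosing convex weights from the trajectory does not improve the worst
case. Extrapolation methods do use signed weights computed from the
differences of iterates, and Scieur, d'Aspremont and Bach \cite{Scieur}
showed that they accelerate learning while the noise is small relative to
the remaining error. Limits on reconstructing the endpoint of a different
deterministic run from saved iterates are given in \cite{Wang}. Exact
Bayes errors between the online and batch extremes are known when whole
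mini-batches of raw examples are available \cite{Manoel}. To our
knowledge, the smallest error attainable from the brothers alone has not
been determined.

In this paper we determine it (Theorem~\ref{thm:main}). For the model of
\cite{MUO}, suppose that the student is saved every $L$ steps up to step
$tN$. Let $d(\tau)$ be its excess error at step $\tau N$, and let
$\sigma^2$ be the total noise variance. The smallest excess error $\rho$
then satisfies
\begin{equation}
\frac1\rho=1+\Big(1-\frac1L\Big)\int_0^t\frac{d\tau}{\sigma^2+d(\tau)}
+\frac1L\,\frac{t}{\sigma^2+\rho}
\label{eq:equal}
\end{equation}
as $N\to\infty$. The best fixed weights reach only the value of this
formula at $L=\infty$. The case $L=1$ gives the batch learning curve
\cite{KH}. This is expected, since a single update exposes its example, a
phenomenon known as gradient leakage \cite{Zhu}. For $L\ge2$ the examples
are mixed in the differences of the brothers, and both the achievability
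and the optimality of eq.~(\ref{eq:equal}) need proof.

We use three classical tools: Stein's integration by parts \cite{Stein},
the representation of an incomplete-data score as a conditional
expectation \cite{Louis}, and the resolvent method for sample covariance
matrices \cite{SB}. The new step is an integration by parts along
variations of the inputs that leave the brothers unchanged.

\section{Model}

The teacher $B$, the initial student $J^0$ and the inputs
$x^0,x^1,\ldots$ are independent $N$ dimensional vectors with
\[
B\sim\cN(0,I),\qquad J^0\sim\cN(0,l_0^2I),\qquad x^m\sim\cN(0,\Gamma/N).
\]
Here $l_0\in\{0,1\}$, and $\Gamma$ is positive definite with
$\tr\Gamma=N$ and $\|\Gamma\|\le\gamma$. After a rotation, $\Gamma$ is
diagonal with entries $\gamma_i$. The outputs of the teacher and the
student carry independent Gaussian noises $n_B^m$ and $n_J^m$ of
variances $\sigma_B^2$ and $\sigma_J^2$. We put $n^m=n_B^m-n_J^m$ and
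assume $\sigma^2=\sigma_B^2+\sigma_J^2>0$. The student follows the
gradient rule
\begin{equation}
J^{m+1}=J^m+f^mx^m,\qquad f^m=\eta_me^m,\qquad
e^m=(B-J^m)\cdot x^m+n^m,
\label{eq:update}
\end{equation}
where $\eta_m=\eta(m/N)$ for a positive Lipschitz function $\eta$ on a
fixed interval $[0,T]$. The model of \cite{MUO} has $\Gamma=I$, $l_0=1$
and constant $\eta$.

The brothers are $J_k=J^{m_k}$ at deterministic steps
$0\le m_1<\cdots<m_K\le TN$, with $m_1\ge1$ if $l_0=0$. We write
$Y=(J_1,\ldots,J_K)$ and $\kappa=K/N$. A \emph{combining rule} is any
measurable map from $Y$ to a vector $b$. It may use the parameters of the
model, but it has no access to the examples. The generalization error of
the perceptron $b$ is
\begin{equation}
\epsilon_g=\tfrac12\big(\sigma_B^2+\cE(b)\big),\qquad
\cE(b)=\frac1N(B-b)\cdot\Gamma(B-b).
\end{equation}
We call $\cE$ the excess error. Our object is
\[
\ropt=\inf_{b(\cdot)}\E\,\cE(b(Y))=\E\,\cE(\E[B\mid Y]).
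\]

In \cite{MUO} the brothers also carry noise when they answer a new input.
Lower bounds on $\ropt$ cover this case, and nonlinear outputs as well,
because the best prediction from $(Y,x)$ is $\E[B\mid Y]\cdot x$. Our
upper bounds refer to the single merged perceptron $b$. If its output is
noisy and is averaged over $K$ readings, $\epsilon_g$ increases by
$\sigma_J^2/(2K)$, as it does for the uniform ensemble of \cite{MUO}.

Below, $c$ and $C$ are positive constants depending only on
$T,\gamma,\sigma$ and the function $\eta$, and $N$ is large in terms of
these. In particular, the constants do not depend on $K$ or on the
saving times.

\section{Theory}

\subsection{Generalization error}

Let $\cF_m$ be generated by $B$, $J^0$ and $(x^j,n^j)_{j<m}$. Put
\[
w^m=B-J^m,\qquad D_m=\frac{w^m\cdot\Gamma w^m}{N},\qquad
\zeta^m=e^mx^m-\frac{\Gamma w^m}{N}.
\]
Then $\E[\zeta^m\mid\cF_m]=0$ and
\begin{align}
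w^{m+1}&=(I-\eta_m\Gamma/N)w^m-\eta_m\zeta^m,\label{eq:w}\\
\E[\zeta^m\zeta^{m\top}\mid\cF_m]
&=(\sigma^2+D_m)\Gamma/N+\Gamma w^mw^{m\top}\Gamma/N^2.\label{eq:zeta}
\end{align}
Hence $W_m=\E\,w^mw^{m\top}$ is diagonal. Together with $d_m=\E D_m$ and
$s_m=\sigma^2+d_m$, it is determined by $W_0=(1+l_0^2)I$ and
\begin{equation}
W_{m+1}=\Big(I-\frac{\eta_m\Gamma}N\Big)^2W_m
+\eta_m^2\Big(\frac{s_m\Gamma}N+\frac{\Gamma^2W_m}{N^2}\Big),
\qquad d_m=\frac{\tr\Gamma W_m}N.
\label{eq:W}
\end{equation}
It follows that $\|W_m\|\le C$ and $|d_{m+1}-d_m|\le C/N$.

Set $m_0=0$ and $J_0=0$. (The latter is a convention, and differs from
$J^0$.) The $k$th interval is $\cI_k=\{m_{k-1},\ldots,m_k-1\}$, of length
$L_k$. Write $\Delta_k=J_k-J_{k-1}$ and $w_k=B-J_{k-1}$. For $m\in\cI_k$
let $g_m=\eta_m\prod_{m<j<m_k}(I-\eta_j\Gamma/N)$, and define the
diagonal matrices
\begin{align*}
G_k&=\frac\Gamma N\sum_{m\in\cI_k}g_m
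    =I-\prod_{m\in\cI_k}\Big(I-\frac{\eta_m\Gamma}N\Big),\\
V_k&=\frac\Gamma N\sum_{m\in\cI_k}s_mg_m^2+1_{k=1}\,l_0^2(I-G_1)^2,
\qquad Q_k=G_kV_k^{-1}.
\end{align*}
Iterating eq.~(\ref{eq:w}) gives
\begin{equation}
\Delta_k=G_kw_k+\xi_k,\qquad
\xi_k=\sum_{m\in\cI_k}g_m\zeta^m+1_{k=1}(I-G_1)J^0.
\label{eq:xi}
\end{equation}
Since $cI\preceq g_m\preceq CI$, we have $\|Q_k\|\le C$. The
Cauchy--Schwarz inequality and the Lipschitz bounds on $\eta_m$ and $s_m$
give
\begin{gather}
G_k^2V_k^{-1}\preceq\frac\Gamma N\sum_{m\in\cI_k}\frac1{s_m}
\qquad(k\ge1),\label{eq:Gup}\\
G_k^2V_k^{-1}\succeq\frac{cL_k\Gamma}N,\qquad
G_k^2V_k^{-1}=\frac{L_k\Gamma}{Ns_{m_{k-1}}}+O\Big(\frac{L_k^2}{N^2}\Big)
\qquad(k\ge2).\label{eq:Glow}
\end{gather}

We first optimize the fixed weights of \cite{MUO}, allowing matrices as
weights. This is ordinary linear estimation. Put
\begin{equation}
P=I+\sum_{k=1}^KG_k^2V_k^{-1},\qquad \rlin=\frac1N\tr\Gamma P^{-1}.
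\end{equation}

\begin{proposition}\label{prop:lin}
The minimum of $\E\,\cE(\sum_kC_kJ_k)$ over deterministic matrices $C_k$
lies between $\rlin$ and $\rlin+C/N$. If $\Gamma=I$, it is attained by
scalar weights.
\end{proposition}

\begin{proof}
The vectors $J_k-(I-G_k)J_{k-1}=G_kB+\xi_k$ are an invertible linear
transform of $Y$. The vectors $B,\xi_1,\ldots,\xi_K$ are centered and
uncorrelated. By eq.~(\ref{eq:zeta}), the covariance $V_k'$ of $\xi_k$ is
diagonal and $V_k\preceq V_k'\preceq(1+C/N)V_k$. The best linear estimate
has error covariance $(I+\sum_kG_k^2V_k'^{-1})^{-1}$. For $\Gamma=I$ all
of these matrices are scalar.
\end{proof}

We now define a nonlinear rule. Let $\Lambda=N^{1/3}$. Call the $k$th
interval \emph{short} if $k\ge2$ and $L_k\le\Lambda$, and \emph{long}
otherwise. There are at most $1+TN^{2/3}$ long intervals. For a short
interval put
\[
u_k=\frac{\Delta_k}{\|\Delta_k\|},\qquad \bar\eta_k=\eta_{m_{k-1}},\qquad
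a_k=\frac{L_k-1}{Ns_{m_{k-1}}}.
\]
With $\|v\|_M^2=v\cdot Mv$, let $\hat B$ be the minimizer of the
quadratic function
\begin{align}
U(b)&=\frac12\|b\|^2
+\frac12\sum_{k\ \rm long}\|\Delta_k-G_k(b-J_{k-1})\|_{V_k^{-1}}^2
+\frac12\sum_{k\ \rm short}a_k\|b-J_{k-1}\|_\Gamma^2\nonumber\\
&\quad+\frac1{2\sigma^2}\sum_{k\ \rm short}
\Big(u_k\cdot(b-J_{k-1})-\frac{\|\Delta_k\|}{\bar\eta_k}\Big)^2.
\label{eq:U}
\end{align}
The last sum treats each short interval as one new example with input
$u_k$. For $\Gamma=I$ the minimizer has the form $\sum_kC_kJ_k$, and the
weights depend only on the lengths and direction cosines of the brothers.

\begin{theorem}\label{thm:main}
For all large $N$, the equation
\begin{equation}
\rho=\frac1N\tr\,\Gamma\left[P+\frac\Gamma N\sum_{k=1}^K
\left(\frac1{\sigma^2+\rho}-\frac1{\sigma^2+d_{m_k}}\right)\right]^{-1}
\label{eq:main}
\end{equation}
has a unique positive solution $\rho$. Uniformly in $K$, in the saving
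times and in $\Gamma$,
\[
|\ropt-\rho|\le CN^{-1/7},\qquad
\E\,\big|\cE(\hat B)-\rho\big|\le CN^{-1/7}.
\]
\end{theorem}

The rest of this section proves the theorem. We show that $-\nabla U(B)$
approximates the score of the posterior of $B$ given $Y$. This one
estimate yields both the optimality of $\hat B$ and its error.

\subsection{Self-averaging of the order parameters}

We borrow a notation from random matrix theory. We write $Z\prec a$, or
$Z=\Op(a)$, if for all $\ell\ge2$ and $\varepsilon>0$
\[
(\E\|Z\|^\ell)^{1/\ell}\le C_{\ell,\varepsilon}N^\varepsilon a
\]
for all large $N$, uniformly in all indices. The norm is Euclidean for
vectors and the operator norm for matrices. Such bounds can be added and
multiplied, and they persist under maxima of polynomially many terms.
By Burkholder's inequality, vector martingale differences with
$Z_j\prec a_j$ satisfy $\sum_jZ_j\prec(\sum_ja_j^2)^{1/2}$. The same holds
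for diagonal matrices, by applying it to each entry.

We use the following standard Gaussian bounds. First,
$\|x^m\|^2-1\prec N^{-1/2}$. Second, $h\cdot x^m\prec a/\sqrt N$ whenever
$h\prec a$ is $\cF_m$-measurable. Third, the matrix $X_{\rm all}$ whose
rows are all the inputs satisfies $X_{\rm all}\prec1$. In particular,
\begin{equation}
\Big\|\sum_mb_mx^m\Big\|\le\|X_{\rm all}\|\Big(\sum_mb_m^2\Big)^{1/2}
\label{eq:X}
\end{equation}
for arbitrary random scalars $b_m$.

The next lemma is the usual self-averaging property, cf.\ \cite{RU,CP}.

\begin{lemma}\label{lem:self}
We have $w^m\prec\sqrt N$ and $e^m\prec1$. For deterministic diagonal $M$
with $\|M\|\le1$,
\[
N^{-1}(w^m\cdot Mw^m-\tr MW_m)\prec N^{-1/2}.
\]
In particular, $D_m-d_m\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
The increment of $w^m\cdot Mw^m/N$ is
\[
N^{-1}\big(-2f^m\,x^m\cdot Mw^m+(f^m)^2\,x^m\cdot Mx^m\big).
\]
Its conditional $L^\ell$ norm given $\cF_m$ is at most
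$C_\ell(1+\|w^m\|^2/N)/N$. Taking $M=I$ and iterating shows that every
moment of $\|w^m\|^2/N$ is bounded. This gives the first two claims.

The conditional mean of the increment is a constant plus
$N^{-2}w^m\cdot M'w^m$, where $M'$ is deterministic and diagonal with
$\|M'\|\le C$. Let $h_m$ be the supremum over $M$ of the $L^\ell$ norm of
the quantity in the display of the lemma. Burkholder's inequality gives
$h_m\le C_\ell N^{-1/2}+CN^{-1}\sum_{j<m}h_j$, and Gronwall's inequality
finishes the proof.
\end{proof}

\subsection{Integration by parts with the brothers held fixed}

Let $\cG_k$ be generated by $B,J_1,\ldots,J_k$. Given $\cF_{m_k}$, the law
of the later brothers depends only on $(B,J_k)$. Therefore
\begin{equation}
\E[Z\mid B,Y]=\E[Z\mid\cG_k]
\quad\text{for integrable $\cF_{m_k}$-measurable }Z.
\label{eq:markov}
\end{equation}

Fix an interval of length $L=L_k\ge1$. Sums over $m$ and $j$ now run over
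$\cI_k$. Let $f,e,n\in\mathbb R^L$ collect $f^m,e^m,n^m$, and put
$\theta=f/\|f\|$. Choose bounded deterministic diagonal matrices $p_m$
and $q_m$. Choose also a deterministic diagonal matrix $\nu$, which must
vanish unless $k=1$, $l_0=1$ and $L>\Lambda$. Define
\begin{align*}
\beta_m&=\sigma^{-2}n^mp_m-e^mq_m,&
\lambda&=\nu+\sum_mf^m\beta_m,\\
\alpha_m&=\beta_m-\frac{f^m}{\|f\|^2}\lambda,&
\psi_m&=\frac\Gamma N\Big(\nu+\sum_{j<m}f^j\alpha_j\Big).
\end{align*}
The definition of $\alpha_m$ ensures that $\psi_{m_k}=0$.

The variables $e^m/\sqrt{\sigma^2+D_m}$ are independent standard
Gaussians, because each is standard Gaussian given $\cF_m$. Thus
$\|f\|^2$ is at least $c$ times a $\chi^2_L$ variable, and
\begin{equation}
\|f\|^{-2}\prec1/L\qquad\text{if }L>\Lambda.
\label{eq:finv}
\end{equation}
This makes the quantities below integrable when $\nu\neq0$. When $\nu=0$
they involve $1/\|f\|$ only through the unit vector $\theta$.

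\begin{lemma}\label{lem:ibp}
There is a random vector $\Xi_k$ with $\E[\Xi_k\mid B,Y]=0$ and
\begin{align}
\Xi_k&=\frac{\Gamma\nu}NJ^0+\sum_m(\alpha_m+\sigma^{-2}n^m\psi_m)x^m
\nonumber\\
&\quad+\frac\Gamma{N\sigma^2}\sum_m
\big((1-\theta_m^2)p_m-n^m\alpha_m\big)w^m+\Op(L/N).
\label{eq:Xi}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\cG_{k-1}$ and change variables from $n$ to $e$. The change
is triangular with unit Jacobian. Given $e$ as well, the inputs of the
interval have density proportional to $\exp(-\mathcal H)$, where
\[
\mathcal H=\frac N2\sum_mx^m\cdot\Gamma^{-1}x^m
+\frac1{2\sigma^2}\sum_m(n^m)^2,\qquad n^m=e^m-(B-J^m)\cdot x^m,
\]
and $J^m=J^{m_{k-1}}+\sum_{j<m}f^jx^j$. If $k=1$ and $l_0=1$, then $J^0$
is a further integration variable and $\mathcal H$ has the extra term
$\|J^0\|^2/2$.

Fix a coordinate $i$, and let a subscript $i$ on a diagonal matrix denote
its $i$th entry. Consider the vector field that varies only the $i$th
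coordinates, by
\[
\delta x_i^m=\gamma_i\alpha_{m,i}/N,\qquad \delta J_i^0=\gamma_i\nu_i/N.
\]
It varies $J^m_i$ by $\psi_{m,i}$, so it leaves $J_k$ unchanged. It
varies $n^m$ by $\psi_{m,i}x_i^m-\gamma_i\alpha_{m,i}w_i^m/N$. Hence
\[
\delta\mathcal H=\frac{\gamma_i\nu_i}NJ_i^0+\sum_m\alpha_{m,i}x_i^m
+\frac1{\sigma^2}\sum_mn^m
\Big(\psi_{m,i}x_i^m-\frac{\gamma_i\alpha_{m,i}}Nw_i^m\Big).
\]
We have $\alpha_m=\beta_m-\theta_m\sum_j\theta_j\beta_j-\nu f^m/\|f\|^2$
and $\partial n^j/\partial x_i^m=-w_i^m1_{j=m}+f^mx_i^j1_{j>m}$. The
divergence of the field is therefore
\[
-\frac{\gamma_i}{N\sigma^2}\Big[\sum_m(1-\theta_m^2)p_{m,i}w_i^m
+\sum_{m<j}\theta_m\theta_jf^mp_{j,i}x_i^j\Big].
\]
Define the $i$th coordinate of $\Xi_k$ as $\delta\mathcal H$ minus this
divergence.

For fixed $e$ the field and $\mathcal H$ are polynomials, and the density
is bounded by a multiple of a Gaussian density. Integration by parts is
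thus valid. Since the field preserves $J_k$, it gives
$\E[\Xi_k\chi(J_k)\mid\cG_{k-1},e]=0$ for every smooth compactly
supported $\chi$. So $\E[\Xi_k\mid\cG_k]=0$, and eq.~(\ref{eq:markov})
applies.

Finally, $0\le\sum_{m<j}\theta_mf^m\le\|f\|$ for each $j$. As a vector,
the double sum in the divergence has norm at most
$C\|f\|\sum_j|\theta_j|\,\|x^j\|\prec L$. This is the source of the error
term in eq.~(\ref{eq:Xi}).
\end{proof}

\subsection{The posterior score}

Put $S_k=\sigma^{-2}\sum_{m\in\cI_k}n^mx^m$. We estimate
$\E[S_k\mid B,Y]$ by two different choices in Lemma~\ref{lem:ibp}.

\begin{lemma}\label{lem:long}
For every $\varepsilon>0$,
\[
\E\Big\|\sum_{k\ \rm long}\E[S_k-Q_k\xi_k\mid B,Y]\Big\|^2
\le C_\varepsilon N^{2/3+\varepsilon}.
\]
\end{lemma}

\begin{proof}
By eq.~(\ref{eq:markov}), the summands are martingale differences for
$(\cG_k)$, and so they are orthogonal. If $L_1\le\Lambda$, the first
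summand has second moment at most
$2\E\|S_1\|^2+2\E\|Q_1\xi_1\|^2\le C\Lambda$, by eq.~(\ref{eq:Gup}). It
remains to show that each summand with $L=L_k>\Lambda$ is $\Op(1)$.

Take $q_m=Q_kg_m$ and $p_m=I-\bar\psi_m$, where
\[
\bar\psi_{m_{k-1}}=-1_{k=1}\,l_0^2Q_1(I-G_1),\qquad
\bar\psi_{m+1}=\bar\psi_m+\frac{\eta_m\Gamma}N(p_m-s_mq_m),
\]
and take $\nu=N\Gamma^{-1}\bar\psi_{m_{k-1}}$. The matrices $\bar\psi_m$
are bounded. Solving the recursion gives
\[
\bar\psi_{m_k}=(I-G_k)\bar\psi_{m_{k-1}}
+\frac\Gamma N\sum_mg_m(I-s_mQ_kg_m)=G_k-Q_kV_k=0.
\]
Put $\lambda_m=\sum_{j<m}\eta_j(e^j\beta_j-p_j+s_jq_j)$ and
$\omega_m=\sum_{j<m}\theta_j^2\in[0,1]$. Then
\[
\lambda=\lambda_{m_k},\qquad
\psi_m-\bar\psi_m=\frac\Gamma N(\lambda_m-\omega_m\lambda).
\]
Since $\E[e^j\beta_j\mid\cF_j]=p_j-(\sigma^2+D_j)q_j$,
Lemma~\ref{lem:self} and Burkholder's inequality give
$\lambda_m\prec\sqrt L+L/\sqrt N\le C\sqrt L$.

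We now simplify the three sums in eq.~(\ref{eq:Xi}). First, by
eqs.~(\ref{eq:X}) and (\ref{eq:finv}),
\[
\sum_m(\alpha_m-\beta_m)x^m=-\frac\lambda{\|f\|^2}\sum_mf^mx^m\prec1.
\]
Second,
\[
\sum_mn^m(\psi_m-\bar\psi_m)x^m
=\frac\Gamma N\Big(\sum_m\lambda_mn^mx^m-\lambda\sum_m\omega_mn^mx^m\Big)
\prec\frac LN.
\]
Here the first sum on the right is a martingale, and the second is
bounded by eq.~(\ref{eq:X}). Third, consider the sum containing $w^m$.
Dropping $\theta_m^2$ costs $\Op(N^{-1/2})$. Replacing $\alpha_m$ by
$\beta_m$ costs $\Op(\sqrt{L/N})$, because
$\alpha_m-\beta_m\prec L^{-1/2}$. Replacing $p_m-n^m\beta_m$ by its
conditional mean $\sigma^2q_m$ costs a martingale of size
$\Op(\sqrt{L/N})$.

Using $p_m+\bar\psi_m=I$ and eq.~(\ref{eq:xi}), we conclude that
\[
\Xi_k=\bar\psi_{m_{k-1}}J^0+S_k-\sum_mq_m\zeta^m+\Op(1)
=S_k-Q_k\xi_k+\Op(1).
\]
Taking the conditional expectation given $(B,Y)$ completes the proof.
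\end{proof}

For a short interval put
$F_k=\sigma^{-2}(\|\Delta_k\|/\bar\eta_k-u_k\cdot w_k)\,u_k$.

\begin{lemma}\label{lem:short}
We have
\[
\sum_{k\ \rm short}\E[S_k-F_k+a_k\Gamma w_k\mid B,Y]\prec\Lambda.
\]
Moreover, on an enlarged probability space there are independent vectors
$\tilde x_k\sim\cN(0,\Gamma/N)$, one for each short interval, such that
$u_k-\tilde x_k\prec L_k/\sqrt N$.
\end{lemma}

\begin{proof}
Fix a short interval. Let $X$ be the $L\times N$ matrix of its inputs,
and put
\[
\delta=L/\sqrt N,\qquad y_k=X^\top\theta=\Delta_k/\|f\|,\qquad
\Pi=I-\theta\theta^\top.
\]
Take $p_m=I$, $q_m=0$ and $\nu=0$ in Lemma~\ref{lem:ibp}. Then the
$\alpha_m$ are the entries of $\sigma^{-2}\Pi n$. Also $\psi_m\prec L/N$
and $w^m-w_k\prec\sqrt L$. Equation~(\ref{eq:Xi}) becomes
\begin{equation}
\Xi_k=S_k-\frac{\theta\cdot n}{\sigma^2}\,y_k
+\frac{L-1-\sigma^{-2}\|\Pi n\|^2}{N\sigma^2}\,\Gamma w_k+\Op(L^2/N).
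\label{eq:Xishort}
\end{equation}

\emph{Freezing the student.} Let $z=Xw_k$, $e_*=z+n$ and
$\theta_*=e_*/\|e_*\|$. By eq.~(\ref{eq:update}),
\[
e_*^m=f^m/\eta_m+\sum_{j<m}(x^m\cdot x^j)f^j.
\]
Hence $\|\bar\eta_ke_*-f\|\le C(L/N+\|XX^\top-I\|_F)\|f\|$. Each entry of
$XX^\top-I$ is $\Op(N^{-1/2})$, so $\|XX^\top-I\|_F\prec\delta$. It
follows that
\begin{equation}
\theta-\theta_*\prec\delta,\qquad
\|f\|/\bar\eta_k-\|e_*\|\prec\delta\sqrt L,\qquad
\|y_k\|^2-1\prec\delta.
\label{eq:freeze}
\end{equation}

\emph{The term along $y_k$.} By definition,
\[
F_k=\sigma^{-2}\big(\|f\|/\bar\eta_k-\theta\cdot z/\|y_k\|^2\big)y_k.
\]
Let $\Omega$ be the event that $\|y_k\|^2\ge1/2$ in every short interval.
Since $\delta\le N^{-1/6}$, its complement has probability smaller than
any power of $1/N$. On $\Omega$, eq.~(\ref{eq:freeze}) and
$\|e_*\|=\theta_*\cdot(z+n)$ give
\[
F_k-\sigma^{-2}(\theta\cdot n)y_k=b_ky_k,\qquad
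1_\Omega b_k\prec L_k^{3/2}/\sqrt N.
\]
The intervals are disjoint and each $\theta$ is a unit vector. By
eq.~(\ref{eq:X}),
\[
1_\Omega\sum_{k\ \rm short}b_ky_k\prec
\Big(\sum_{k\ \rm short}L_k^3/N\Big)^{1/2}\le C\Lambda.
\]
The complement of $\Omega$ contributes negligibly, since
$F_k\prec\sqrt N$ and $(\theta\cdot n)y_k\prec\sqrt L$.

\emph{The term along $\Gamma w_k$.} Put $\Pi_*=I-\theta_*\theta_*^\top$
and $D=D_{m_{k-1}}$. Then $\|\Pi n\|^2=\|\Pi_*n\|^2+\Op(\delta L)$. Given
$\cF_{m_{k-1}}$, the vectors $z\sim\cN(0,DI)$ and $n$ are independent.
Thus $n$ is a multiple of $e_*$ plus a centered Gaussian vector that is
independent of $e_*$ and has covariance $\sigma^2D(\sigma^2+D)^{-1}I$.
Consequently
\[
\E\Big[\frac{L-1-\sigma^{-2}\|\Pi_*n\|^2}{N\sigma^2}\,\Big|\,
\cF_{m_{k-1}}\Big]=\frac{L-1}{N(\sigma^2+D)}=a_k+\Op(LN^{-3/2}).
\]
The coefficient of $\Gamma w_k$ in eq.~(\ref{eq:Xishort}) is therefore
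$a_k+\tau_k+\Op(\delta L/N)$, where the $\tau_k\prec L_k/N$ are
martingale differences for $(\cF_{m_k})$. Burkholder's inequality gives
$\sum_k\tau_k\Gamma w_k\prec\sqrt\Lambda$. All the remaining errors are
$\Op(L_k^2/N)$ per interval, and they sum to $\Op(\Lambda)$. We have
shown that
\[
\sum_{k\ \rm short}\Xi_k
=\sum_{k\ \rm short}(S_k-F_k+a_k\Gamma w_k)+\Op(\Lambda),
\]
which proves the first claim.

\emph{The Gaussian vectors.} Put $v=\Gamma w_k/(N\sqrt D)$, so that
$\|v\|^2\le\gamma/N$, and write $x^m=x_\perp^m+(z^m/\sqrt D)\,v$. Given
$\cF_{m_{k-1}}$, the vectors $x_\perp^m$ are independent, have law
$\cN(0,\Gamma/N-vv^\top)$, and are independent of $(z,n)$. With a fresh
standard Gaussian $\tilde z_k$, set
\[
\tilde x_k=\sum_m\theta_{*,m}x_\perp^m+\tilde z_kv.
\]
Given $\cF_{m_{k-1}}$ and the earlier $\tilde z$'s, this vector has law
$\cN(0,\Gamma/N)$. Hence the $\tilde x_k$ are independent. Finally,
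$\tilde x_k-X^\top\theta_*\prec\sqrt{L/N}\le\delta$, while
eq.~(\ref{eq:freeze}) gives $X^\top\theta_*-y_k\prec\delta$ and
$y_k-u_k\prec\delta$.
\end{proof}

Let $\Sigma=-B+\sum_kS_k$. By eq.~(\ref{eq:U}),
\[
-\nabla U(B)=-B+\sum_{k\ \rm long}Q_k\xi_k
+\sum_{k\ \rm short}(F_k-a_k\Gamma w_k)=-H(B-\hat B),
\]
where the Hessian $H$ is a function of $Y$:
\[
H=A'+\frac1{\sigma^2}\sum_{k\ \rm short}u_ku_k^\top,\qquad
A'=I+\sum_{k\ \rm long}G_k^2V_k^{-1}+\sum_{k\ \rm short}a_k\Gamma.
\]
Note that $H\succeq I$. Lemmas~\ref{lem:long} and \ref{lem:short} give
the central estimate
\begin{equation}
\E[\Sigma\mid B,Y]=-H(B-\hat B)+r,\qquad
\E\|r\|^2\le C_\varepsilon N^{2/3+\varepsilon}.
\label{eq:score}
\end{equation}

\subsection{The self-consistent equation and its solution}

Put $A=P-\frac\Gamma N\sum_k1/s_{m_k}$. Equation~(\ref{eq:main}) reads
$\rho=\varphi(\rho)$, with
\[
\varphi(\mu)=\frac1N\tr\,\Gamma
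\Big(A+\frac{\kappa}{\sigma^2+\mu}\Gamma\Big)^{-1}.
\]
By eq.~(\ref{eq:Glow}), a short interval contributes $O(L_k^2/N^2)$ to
$A-A'$. A long interval contributes $O(1/N)$. Hence
$\|A-A'\|\le CN^{-1/3}$, and $I/2\preceq A\preceq CI$.

The function $\varphi$ is increasing on $[0,\infty)$ and takes values in
$[c,2]$. The ratio
\[
\frac{\varphi(\mu)}\mu=\frac1N\sum_i
\frac{\gamma_i}{A_i\mu+\kappa\gamma_i\mu/(\sigma^2+\mu)}
\]
decreases strictly from $\infty$ to $0$, and its derivative is at most
$-c$ on $(0,2]$. So the positive solution $\rho$ exists and is unique,
and
\begin{equation}
|\mu-\rho|\le C|\mu-\varphi(\mu)|\qquad(0\le\mu\le2).
\label{eq:stable}
\end{equation}
(For $\mu$ near zero, use $\varphi\ge c$.)

\begin{lemma}\label{lem:res}
The variable $\mu=N^{-1}\tr\Gamma H^{-1}$ satisfies
$\E|\mu-\rho|\le CN^{-1/3}$.
\end{lemma}

\begin{proof}
Define $\tilde H$ and $\tilde\mu$ by replacing each $u_k$ with
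$\tilde x_k$. The resolvent identity and Lemma~\ref{lem:short} give
\[
|\mu-\tilde\mu|\le\frac CN\sum_{k\ \rm short}
\|u_k-\tilde x_k\|(1+\|\tilde x_k\|)\prec N^{-1/2}.
\]
For $\tilde\mu$ we use the standard argument \cite{SB}. Let $\tilde H_k$
be $\tilde H$ without its $k$th term. The difference
$\tilde H_k^{-1}-\tilde H^{-1}$ has rank one and norm at most one. The
Efron--Stein inequality therefore gives
$\operatorname{Var}\tilde\mu\le C/N$.

Let $\bar\mu=\E\tilde\mu\in[0,1]$, let $\kappa'N$ be the number of short
intervals, and put $R=(A'+\kappa'\Gamma/(\sigma^2+\bar\mu))^{-1}$. The
resolvent identity and the Sherman--Morrison formula give
\[
\tilde\mu-\frac{\tr\Gamma R}N=\frac1N\sum_{k\ \rm short}\left[
\frac{N^{-1}\tr(\Gamma R\Gamma\tilde H^{-1})}{\sigma^2+\bar\mu}
-\frac{\tilde x_k\cdot R\Gamma\tilde H_k^{-1}\tilde x_k}
{\sigma^2+\tilde x_k\cdot\tilde H_k^{-1}\tilde x_k}\right].
\]
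If $M$ is bounded and independent of $\tilde x_k$, then
$\tilde x_k\cdot M\tilde x_k=N^{-1}\tr\Gamma M+O(N^{-1/2})$ in $L^2$.
Together with the rank one bound and the variance bound, this shows that
each bracket is $O(N^{-1/2})$ in $L^1$. Since $A'-A$ and $\kappa'-\kappa$
are $O(N^{-1/3})$, we obtain $\bar\mu=\varphi(\bar\mu)+O(N^{-1/3})$. Now
apply eq.~(\ref{eq:stable}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The brothers are a function of the complete data, which consist of $J^0$
and the pairs $(x^m,\,B\cdot x^m+n^m)$ for $m<m_K$. Given these data, $B$
is Gaussian, and the gradient of its log-density is $\Sigma$. Gaussian
integration by parts gives
\begin{equation}
\E[\Sigma\mid Y]=0,\qquad
\E[\Phi\cdot\Sigma]=-\E\operatorname{div}_B\Phi
\label{eq:stein}
\end{equation}
for vector fields $\Phi(B,Y)$ that are smooth in $B$ and grow
polynomially together with their derivatives.

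The first identity and eq.~(\ref{eq:score}) give
$\E[B\mid Y]-\hat B=H^{-1}\E[r\mid Y]$. Therefore
$\E\|B-\hat B\|^2\le CN$, and
\begin{equation}
0\le\E\,\cE(\hat B)-\ropt\le\gamma\,\E\|r\|^2/N
\le C_\varepsilon N^{-1/3+\varepsilon}.
\label{eq:near}
\end{equation}

In the second identity, write $\cE=\cE(\hat B)$ and take
\[
\Phi=\frac hN\,H^{-1}\Gamma(B-\hat B),\qquad
h=\tanh\big(\sqrt N(\cE-\rho)\big).
\]
Then $\Phi\cdot H(B-\hat B)=h\cE$, and
\[
|\operatorname{div}_B\Phi-h\mu|\le CN^{-3/2}\|B-\hat B\|^2.
\]
By eqs.~(\ref{eq:score}) and (\ref{eq:stein}) and the Cauchy--Schwarz
inequality,
\[
\E[h(\cE-\mu)]\le CN^{-1/2}+\E[\Phi\cdot r]
\le C_\varepsilon N^{-1/6+\varepsilon}.
\]
Since $|\cE-\rho|\le h(\cE-\rho)+N^{-1/2}$ and $|h|\le1$,
Lemma~\ref{lem:res} yields $\E|\cE-\rho|\le CN^{-1/7}$. Combining this
with eq.~(\ref{eq:near}) proves the theorem.
\end{proof}

\section{Results and Discussion}

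Equation~(\ref{eq:main}) has a simple reading. By eq.~(\ref{eq:Glow}), an
example in a short interval adds the precision
$\Gamma/(N(\sigma^2+d_m))$ to the best linear ensemble. Its noise is thus
inflated by the error of the student that saw it. For each brother, one
such term is replaced by $\Gamma/(N(\sigma^2+\rho))$, in which the noise
is inflated only by the final error, as in batch learning. This locates
the number of brothers at which averaging ceases to be optimal.

\begin{corollary}\label{cor:gap}
For all saving times,
\[
c\kappa^2-CN^{-1/7}\le\rlin-\ropt\le C\kappa+CN^{-1/7}.
\]
In particular, $\rlin-\ropt\to0$ if and only if $K=o(N)$.
\end{corollary}

\begin{proof}
Let $P_k=I+\sum_{j\le k}G_j^2V_j^{-1}$. Proposition~\ref{prop:lin},
applied to the first $k$ brothers, gives
$d_{m_k}\ge N^{-1}\tr\Gamma P_k^{-1}\ge\rlin$. For $k\le K/2$,
eq.~(\ref{eq:Glow}) gives $P-P_k\succeq c\kappa\Gamma$. As $\|P\|\le C$
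and $\tr\Gamma^2\ge N$, it follows that $d_{m_k}-\rlin\ge c\kappa$ for
these $k$.

Thus $\varphi(\rlin)=N^{-1}\tr\Gamma(P+a\Gamma)^{-1}$ with
$c\kappa^2\le a\le C\kappa$ when $K\ge2$, and so
$c\kappa^2\le\rlin-\varphi(\rlin)\le C\kappa$. This implies
$\rho\le\rlin$, and then
$\rho=\varphi(\rho)\le\varphi(\rlin)\le\rlin-c\kappa^2$. The upper bound
follows from eq.~(\ref{eq:stable}). For $K=1$ the same argument holds
with $0\le a\le C\kappa$, and $\kappa^2$ is absorbed in the error term.
\end{proof}

The gain cannot be obtained by adapting convex weights to the trajectory,
even with knowledge of the teacher. This is the counterpart in our model
of the result of \cite{Shen}.

\begin{proposition}\label{prop:convex}
For fixed $M$, and with the minimum taken over scalar weights satisfying
$\sum_k|C_k|\le M$,
\[
\E\min\cE\Big(\sum_kC_kJ_k\Big)\ge\rlin-C(1+M)^2N^{-1/3}.
\]
\end{proposition}

\begin{proof}
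For $m'\ge m$, expand $w^{m'}$ from step $m$ by eq.~(\ref{eq:w}). Then
$w^m\cdot\Gamma w^{m'}$ is a quadratic form covered by
Lemma~\ref{lem:self}, plus a martingale with increments $\Op(1)$.
Likewise, $B\cdot\Gamma w^{m'}$ is a quadratic form in $(B,J^0)$ plus
such a martingale. So all the overlaps among $B,J_1,\ldots,J_K$, taken
with the matrix $\Gamma/N$, lie simultaneously within $\Op(N^{-1/2})$ of
their means. Hence $\cE(\sum_kC_kJ_k)$ lies within
$(1+M)^2\Op(N^{-1/2})$ of its mean, uniformly over deterministic
admissible weights. Now use Proposition~\ref{prop:lin}.
\end{proof}

From now on $\Gamma=I$. Equation~(\ref{eq:W}) is then an Euler scheme, so
$d_m=d(m/N)+O(1/N)$, where
\begin{equation}
\dot d=-2\eta d+\eta^2(\sigma^2+d),\qquad d(0)=1+l_0^2.
\label{eq:ode}
\end{equation}
Equation~(\ref{eq:main}) reduces to $1/\rho=A+\kappa/(\sigma^2+\rho)$,
whose solution is
\begin{equation}
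\rho=\frac{1-\kappa-A\sigma^2
+\sqrt{(1-\kappa-A\sigma^2)^2+4A\sigma^2}}{2A}.
\label{eq:closed}
\end{equation}
Take $m_k=kL$ up to step $tN$, with $L=o(N)$. Equations~(\ref{eq:Gup})
and (\ref{eq:Glow}) give
\[
P=1+\Upsilon+o(1),\qquad A=1+\Big(1-\frac1L\Big)\Upsilon+o(1),\qquad
\Upsilon=\int_0^t\frac{d\tau}{\sigma^2+d(\tau)}.
\]
This proves eq.~(\ref{eq:equal}). For $l_0=1$ and constant
$\eta\in(0,2)$, integration of eq.~(\ref{eq:ode}) gives
\begin{equation}
\Upsilon=\frac1{2\eta\sigma^2}\ln\left(1+
\frac{2\sigma^2\,(e^{\eta(2-\eta)t}-1)}{(2-\eta)(2+\sigma^2)}\right).
\label{eq:ups}
\end{equation}
For the parameters $\eta=1$ and $\sigma_B^2=\sigma_J^2=0.2$ used in
\cite{MUO}, these formulas give the following excess errors at $t=2$.
\begin{center}
\begin{tabular}{ccccc}
\hline
last student & best fixed weights & $\hat B$, $L=4$ & $\hat B$, $L=2$
& $\hat B$, $L=1$\\
\hline
0.62 & 0.41 & 0.37 & 0.32 & 0.24\\
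\hline
\end{tabular}
\end{center}

Next we optimize the schedule and the saving times as well. Let $d^*$
solve
\[
\dot d^*=-\frac{(d^*)^2}{\sigma^2+d^*},\qquad d^*(0)=1.
\]
This is the familiar learning curve obtained by optimizing the rate at
each instant, in the manner of Kinouchi and Caticha \cite{KC}. Its
schedule is $\eta^*=d^*/(\sigma^2+d^*)$.

\begin{corollary}\label{cor:design}
Let $m_K\le tN$ and $K/N\to\kappa_0\in(0,t]$, and let $\rho^*>0$ solve
\[
\frac1{\rho^*}=1+\frac1{d^*(t)}-\frac1{d^*(\kappa_0)}
+\frac{\kappa_0}{\sigma^2+\rho^*}.
\]
For every schedule and all saving times,
\[
\liminf\ropt\ge\rho^*,\qquad \liminf\rlin\ge d^*(t)>\rho^*.
\]
The value $\rho^*$ is attained in the limit by $l_0=0$ and $\eta=\eta^*$,
saving the first $K-\lceil\sqrt N\rceil$ steps and spreading the other
brothers evenly over the remaining time.
\end{corollary}

\begin{proof}
Minimizing the right side of eq.~(\ref{eq:ode}) over $\eta$ gives
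$\dot d\ge-d^2/(\sigma^2+d)$, so $d\ge d^*$. Also $1/d^*$ has the
increasing derivative $1/(\sigma^2+d^*)$. By eq.~(\ref{eq:Gup}),
$P\le1/d^*(t)+o(1)$, and
\[
A\le1+\frac1N\sum_{\substack{m\le tN\\ m\notin\{m_1,\ldots,m_K\}}}
\frac1{s_m}
\le1+\int_{\kappa_0}^t\frac{d\tau}{\sigma^2+d^*(\tau)}+o(1).
\]
The integral equals $1/d^*(t)-1/d^*(\kappa_0)$. Since $\rho$ decreases in
$A$, both lower bounds follow. For the stated choice, eq.~(\ref{eq:Glow})
shows that the bound on $A$ is asymptotically an equality. Finally,
$1/d^*(\kappa_0)-1<\kappa_0/(\sigma^2+d^*(t))$, which implies
$\rho^*<d^*(t)$.
\end{proof}

Thus any positive density of brothers, suitably placed, beats both the
optimally annealed student and every fixed weighting. For the linear
model this exhibits a profitable use of a large state space, of the kind
asked for in \cite{Urbanczik}. The brothers to keep are the earliest and
least accurate ones, because their examples were used least efficiently.

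The gain can be arbitrarily large. Since $\dot d^*\ge-d^*$, fixed weights
have limiting excess error at least $e^{-t}$, whatever the schedule and
the noise level. In contrast, $\varphi(\rho)\le(\sigma^2+\rho)/\kappa$
gives
\begin{equation}
\rho\le\frac{\sigma^2}{\kappa-1}\qquad(\kappa>1)
\end{equation}
for all saving times. If $\sigma\to0$ after $N\to\infty$,
eq.~(\ref{eq:closed}) tends to $\max(1-\kappa,0)/A$, with $A$ evaluated
at $\sigma=0$. There is therefore a transition to perfect generalization
at exactly $K=N$ brothers.

Lastly, we revisit the comparison with the space domain, and we allow
that ensemble an arbitrary combining rule too. Let $\eta\in(0,2)$ be
constant and $\sigma_B>0$. The students of a space domain ensemble share
the inputs and the teacher's outputs. Their initial vectors and their own
noises are independent. Put $\bar\sigma_B^2=\eta\sigma_B^2/(2-\eta)$.

\begin{theorem}\label{thm:space}
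For any number $K=K(N)$ of students, and any function $b$ of their
weights at step $\lfloor tN\rfloor$,
\[
\liminf_{N\to\infty}\E\,\cE(b)\ge
\frac{\bar\sigma_B^2}{1+\bar\sigma_B^2}-\sqrt2\,e^{-\eta(2-\eta)t/2}.
\]
The mean of the students divided by $1+\bar\sigma_B^2$ attains
$\bar\sigma_B^2/(1+\bar\sigma_B^2)$ as $N$, then $t$, then $K$ tend to
infinity.
\end{theorem}

\begin{proof}
Write $a=\bar\sigma_B^2$. Let $\Theta_m$ be the product of the matrices
$I-\eta x^jx^{j\top}$ over $m\le j<\lfloor tN\rfloor$, with later factors
on the left. Put $\Theta=\Theta_0$ and $y_m=\Theta_{m+1}x^m$. Revealing
the inputs, the initial vectors and the students' noises can only help
the combining rule. Every student is then a known translate of
\[
Z=(I-\Theta)B+\eta\sum_mn_B^my_m.
\]
Given the inputs, the second term is Gaussian with covariance
$V=\eta^2\sigma_B^2\sum_my_my_m^\top$. Telescoping gives
$I-\Theta\Theta^\top=\sum_m\eta(2-\eta\|x^m\|^2)y_my_m^\top$, and hence
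\begin{equation}
V-aI=-a\Theta\Theta^\top+a\eta^2\sum_m(\|x^m\|^2-1)y_my_m^\top.
\label{eq:Vspace}
\end{equation}

Define the $N\times2N$ matrices
\[
M=\frac{[\,I-\Theta,\ V^{1/2}\,]}{\sqrt{1+a}},\qquad
M_0=\frac{[\,I,\ \sqrt a\,I\,]}{\sqrt{1+a}},
\]
and let $\Pi,\Pi_0$ be the orthogonal projections onto their kernels.
Observing $Z$ amounts to observing $M$ applied to a standard Gaussian
vector whose first half is $B$. The posterior covariance of $B$ is thus
the upper left block of $\Pi$. The corresponding block of
$\Pi_0=I-M_0^\top M_0$ is $\frac a{1+a}I$, so the normalized traces of
the two blocks differ by at most $\|\Pi-\Pi_0\|_F/\sqrt N$. Since
$\tr\Pi\ge N$ and $M\Pi=0$,
\[
\|\Pi-\Pi_0\|_F^2=N-\tr\Pi+2\|M_0\Pi\|_F^2\le2\|M-M_0\|_F^2.
\]
Apply $(\sqrt v-\sqrt a)^2\le|v-a|$ to the eigenvalues $v$ of $V$, and
bound the trace norm of eq.~(\ref{eq:Vspace}). This gives
\[
\|M-M_0\|_F^2\le\|\Theta\|_F^2
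+\eta^2\sum_m\big|\|x^m\|^2-1\big|\,\|y_m\|^2.
\]
Each factor of $\Theta$ multiplies mean squared norms by
$1-2\eta/N+\eta^2(N+2)/N^2$, which is less than one for large $N$. So
$\E\|\Theta\|_F^2/N\to e^{-\eta(2-\eta)t}$, and the sum has mean
$O(\sqrt N)$. The lower bound follows.

The mean of the students obeys eq.~(\ref{eq:update}) with noise variance
$\sigma_B^2+\sigma_J^2/K$. By eqs.~(\ref{eq:xi}) and (\ref{eq:ode}), in
the stated limit it is $B$ plus an uncorrelated error of variance $a$ per
component. Dividing it by $1+a$ gives the excess error $a/(1+a)$.
\end{proof}

By eq.~(\ref{eq:ups}), $\Upsilon\sim(2-\eta)t/(2\sigma^2)$ for large $t$.
The excess error of the time domain ensemble therefore tends to zero,
while no space domain ensemble of any size can pass the floor in
Theorem~\ref{thm:space}. With both ensembles combined optimally, the
ratio of their generalization errors after long training is exactly
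\begin{equation}
\frac{\epsilon_g^{\rm space}}{\epsilon_g^{\rm time}}
=1+\frac{\eta}{2-\eta+\eta\sigma_B^2}.
\end{equation}
For $\eta=1$ this is $1+1/(1+\sigma_B^2)$. It recovers the factor two
that \cite{MUO} found for uniform weights in the limit of weak teacher
noise.

\section{Conclusion}

We have determined the optimal generalization error of time domain
ensemble learning for noisy linear perceptrons, over all ways of
combining the brothers. It is the solution of one scalar equation, and it
is attained by minimizing a quadratic function built from the brothers.
Weighted averaging is optimal precisely when the number of brothers is
small compared with the dimension. Beyond that point each brother
restores one example to its batch value, and a suitably placed ensemble
outperforms every learning rate schedule and every fixed weighting. The
proofs use Gaussian inputs, positive noise and saving times fixed in
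advance. Nonlinear perceptrons and adaptively chosen saving times remain
open.

\end{document}
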